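\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\ind}{\mathbf{1}}
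\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\spn}{span}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{Convergence of stochastic gradient descent\\
in the training of shallow and deep ReLU networks\\
for affine and clusterwise affine target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jentzen and Riekert proved that, for every input distribution on a cube,
stochastic gradient descent (SGD) drives the true risk of a shallow ReLU network
to zero when the target function is constant. We obtain convergence to zero risk
for non-constant targets, still without any assumption on the input distribution.
The result covers all affine targets, in every dimension and at every depth.
With two or more hidden layers it also covers all targets that are affine on each
of finitely many disjoint compact clusters. All layers are trained by plain SGD
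from one random initialization, the widths are finite, the mini-batch sizes are
arbitrary, and the learning rates are small and not summable. The iterates
converge to a global minimizer and the risk decays exponentially in the sum of
the learning rates. The initialization is Gaussian, followed by a sufficiently
strong rescaling of the last two layers which preserves the realized function.
The failure probability is exponentially small in the width of the first hidden
layer, and this order is optimal. The main ingredient is a theorem which shows
that, on an arbitrary compact set, the span of the features of a ReLU network has
locally constant dimension at almost every parameter.
\end{abstract}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) with rectified linear unit (ReLU) activation
are usually trained by stochastic gradient descent (SGD). The quantity one wants
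to make small is the true risk, that is, the mean squared distance to the target
function under the law of the input data. This risk is not convex and need not be
differentiable. Even if the network can represent the target exactly, there are
few situations in which the true risk of SGD is known to tend to zero.

One line of research concerns overparametrized networks. For a finite data set, a
non-degenerate tangent kernel yields convergence of the empirical risk to zero;
see, e.g., \cite{Du,Chatterjee}, and see \cite{AnLu} for SGD under a local
{\L}ojasiewicz condition. For the true risk, kernel methods lead to bounds in
which the width grows with the required accuracy; see, e.g., \cite{ZhouWang}.
Chizat et al.\ \cite[Theorem~2.5]{COB} treat the true risk at a fixed width. They
show that the gradient flow of a strongly rescaled smooth model converges to a
local minimizer, provided that the differential of the model has constant rank
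near the initial point.

A second line of research fixes special targets and special input distributions.
For one-dimensional inputs, affine targets are studied in \cite{CJRsaddle}.
Piecewise affine targets in one dimension are treated in \cite{JRpl}, for
deterministic gradient descent, an input law equivalent to the uniform one, and a
growing number of independent initializations. In \cite{IJR} one initialization
suffices, but only biases are trained, by gradient flow, and the risk vanishes as
the width tends to infinity. For Gaussian inputs, Xu and Du \cite{XuDu} analyze a
target consisting of one ReLU neuron, and Tinaz et al.\ \cite{Tinaz} prove that
gradient descent with two hidden neurons learns a linear target from a small
initialization.

A third line of research admits every input distribution but requires the target
to be constant. Building on \cite{CJRR}, Jentzen and Riekert
\cite[Theorem~1.1]{JR} showed for one hidden layer and small non-summable
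learning rates that SGD stays bounded and that its true risk tends to zero almost
surely and in expectation. Hutzenthaler et al.\ \cite{HJPRS} proved the same for
deep networks. Both results rest on a Lyapunov function in which the output bias
absorbs the target, and this is why the target has to be constant.

In this article we keep the arbitrary input distributions, the arbitrary
mini-batch sizes, and the small non-summable learning rates of \cite{JR,HJPRS},
and we pass to non-constant targets. We also strengthen the conclusion: the
parameters converge and the risk decays exponentially. In return the
initialization is restricted. Some restriction is unavoidable once the target is
not constant (see Proposition~\ref{prop:dead}). We now describe the objects that
occur in our main result, Theorem~\ref{thm:intro}.

The input data have a law $\mu$ on $[a,b]^d$ with support $K$. We call
$f\colon K\to\R^q$ \emph{clusterwise affine} if $K$ is the union of finitely many
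disjoint compact sets on each of which $f$ agrees with an affine map. Affine maps
are clusterwise affine. So are the label functions of classification problems
whose classes have disjoint compact supports, whatever their shapes, and so is
every function on a finite set.

An ANN with $L-1$ hidden layers and widths $\ell_0=d,\ell_1,\dots,\ell_L=q$ is
given by a vector $\theta=(W_k,\beta_k)_{k=1}^L\in\R^\fd$, where
$W_k\in\R^{\ell_k\times\ell_{k-1}}$, $\beta_k\in\R^{\ell_k}$, and
$\fd=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$. Let $\sigma(s)=\max\{s,0\}$ act
componentwise. The realization $\cN^\theta$ and the true risk $\cL$ are defined by
\begin{equation}\label{eq:net}
\begin{gathered}
 y_0(x)=x,\qquad z_k=W_ky_{k-1}+\beta_k,\qquad y_k=\sigma(z_k)
 \qquad(1\le k\le L-1),\\
 \cN^\theta=W_Ly_{L-1}+\beta_L,\qquad
 \cL(\theta)=\int_K\norm{\cN^\theta(x)-f(x)}^2\,\mu(\dd x).
\end{gathered}
\end{equation}
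Here $\norm{\cdot}$ is the Euclidean norm of a vector or of the entries of a
matrix. The generalized gradient $G(\theta,x)\in\R^\fd$ is obtained from the
chain rule with $\ind_{(0,\infty)}$ in place of $\sigma'$. Its $W_k$-component is
$\delta_ky_{k-1}(x)^\top$ and its $\beta_k$-component is $\delta_k$, where
\begin{equation}\label{eq:backprop}
 \delta_L=2\bigl(\cN^\theta(x)-f(x)\bigr),\qquad
 \delta_k=\operatorname{diag}\bigl(\ind_{(0,\infty)}(z_k(x))\bigr)
 W_{k+1}^\top\delta_{k+1}\qquad(1\le k\le L-1).
\end{equation}
In the situation of \cite{JR} this is the gradient constructed there by smoothing
$\sigma$; see \cite[Proposition~3.2]{JR}. Given input data $X^{n,m}$, mini-batch
sizes $M_n$, and learning rates $\gamma_n$, the SGD process satisfies
\begin{equation}\label{eq:sgd}
 \Theta_{n+1}=\Theta_n-\gamma_n\fG^n(\Theta_n),\qquad
 \fG^n(\theta)=\frac1{M_n}\sum_{m=1}^{M_n}G(\theta,X^{n,m}).
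\end{equation}

By a \emph{Gaussian initialization} we mean a random vector $\Xi$ in $\R^\fd$
with independent centered normal entries, where the entries of $W_k$ have
variance $2/\ell_{k-1}$, as in \cite{He}, and the biases have variance $1$. For
$\lambda\ge1$ let $\cR_\lambda\colon\R^\fd\to\R^\fd$ multiply $W_{L-1}$ and
$\beta_{L-1}$ by $\lambda$, divide $W_L$ by $\lambda$, and fix all other entries.
This map does not change the realization.

\begin{theorem}\label{thm:intro}
Let $d,q\in\N$, $L\in\{2,3,\dots\}$, $a\in\R$, $b\in(a,\infty)$, let $\mu$ be a
Borel probability measure on $[a,b]^d$ with support $K$, and let
$f\colon K\to\R^q$ be affine if $L=2$ and clusterwise affine if $L\ge3$. Then
there exists $C\in[1,\infty)$ such that for all widths
$\ell_0=d,\ell_1,\dots,\ell_L=q$ with $\ell_k\ge C\ell_{k-1}$, $1\le k\le L-1$,
there exists $\fc\in[1,\infty)$ with the following property.

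Let $\lambda\in[\fc,\infty)$, let $(M_n)_{n\in\N_0}\subseteq\N$, let
$(\gamma_n)_{n\in\N_0}\subseteq[0,\infty)$ satisfy
\begin{equation}
 \sup\nolimits_{n\in\N_0}\gamma_n\le(C\lambda^2\ell_{L-1})^{-1}
 \qquad\text{and}\qquad\textstyle\sum_{n=0}^\infty\gamma_n=\infty,
\end{equation}
and put $t_n=\lambda^2\sum_{k=0}^{n-1}\gamma_k$. Let $\Xi$ be a Gaussian
initialization, let $X^{n,m}$, $n\in\N_0$, $m\in\N$, be i.i.d.\ $K$-valued random
variables with law $\mu$ which are independent of $\Xi$, and let
$(\Theta_n)_{n\in\N_0}$ satisfy \eqref{eq:sgd} with $\Theta_0=\cR_\lambda\Xi$.
Then there exists an event $A$ with $\P(A)\ge1-e^{-\ell_1/C}$ such that
\begin{enumerate}[label=(\roman*)]
\item\label{it:1} on $A$ the limit $\Theta_\infty=\lim_{n\to\infty}\Theta_n$
exists in $\R^\fd$ and satisfies $\cN^{\Theta_\infty}=f$ on $K$,
\item\label{it:2} on $A$ it holds that
$\sup_{n\in\N_0}e^{t_n/\fc}\cL(\Theta_n)<\infty$, and
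\item\label{it:3} it holds for all $n\in\N_0$ that
$\E[\cL(\Theta_n)\ind_A]\le\fc\,e^{-t_n/\fc}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} is proved in Subsection~\ref{ss:convergence}. It follows
from Theorem~\ref{thm:general}, which applies to all widths and all absolutely
continuous initializations, and whose condition on the learning rates is, for
$L=2$, weaker than the one in \cite[Theorem~1.1]{JR}. We know of no earlier
result that gives zero true risk for SGD on ReLU networks of fixed width, with
high probability, for a non-constant affine target and an arbitrary input
distribution.

Three further results complement the theorem.
\begin{itemize}
\item For every non-constant target the probability of failure is at least
$e^{-C'\ell_1}$ for a constant $C'$ (Proposition~\ref{prop:dead}). The bound on
$\P(A)$ therefore has the right order.
\item If $f$ is continuous but not clusterwise affine, then the risk is bounded
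away from zero near almost every choice of hidden parameters, regardless of the
output layer (Proposition~\ref{prop:converse}). In this sense the class of
targets is the largest one that can be learned exactly by arbitrarily small
changes of random hidden layers.
\item If $L=2$ and $\mu$ dominates a positive multiple of the Lebesgue measure on
$[a,b]^d$, then the explicit value $\fc=\ell_1^{100d}$ works, with
$\P(A)\ge1-C/\ell_1$ (Corollary~\ref{cor:poly}).
\end{itemize}
We also point out what is not proved. For general $\mu$ the number $\fc$ is not
explicit. A large $\lambda$ puts the network in the lazy regime of \cite{COB},
and we make no claim about $\lambda=1$. For constant targets the theorems in
\cite{JR,HJPRS} hold for all bounded initializations with probability one, and
Theorem~\ref{thm:intro} does not recover this feature.

The proof uses the distance from the output weights to the set of output weights
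that fit $f$ exactly. This distance contracts in mean square under SGD if the
positive eigenvalues of the Gram matrix of the features $y_{L-1}$ stay away from
zero. For a wide network that matrix is typically singular, because many neurons
vanish on $K$ or are affine on $K$. An arbitrarily small movement of the hidden
layers may thus create an arbitrarily small positive eigenvalue. The central step
is Proposition~\ref{prop:rank}, which excludes this at \emph{almost every}
parameter, for \emph{every} compact set $K$.

The use of a large scale together with a constant rank condition is due to
\cite{COB}. There the condition is a hypothesis, and it is observed to hold on an
open dense set, which does not control its probability. For a finite sample,
Bona-Pellissier et al.\ \cite[Theorem~1]{BMB} prove that the rank of the Jacobian
of a ReLU network is locally constant almost everywhere. They use that the
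activation pattern is locally constant, and this fails in general for infinite
$K$. Our one-step estimate for the output layer is the usual one for stochastic
methods on consistent linear systems (cf.\ \cite{SV}), and confining SGD to a
neighborhood by a stopping argument is also standard (cf.\ \cite{AnLu}). That
random ReLU layers separate classes at positive distance is known from Dirksen et
al.\ \cite{DGJS}. We need exact representation of the target, and we prove it in
Proposition~\ref{prop:adequate}.

\section{Generic error bounds for the true risk function}\label{s:bounds}

This section is deterministic. Its goal is Proposition~\ref{prop:regular}, which
bounds the distance to the set of global minimizers by the square root of the
risk. That proposition is deduced from the constant rank result in
Proposition~\ref{prop:rank}, which in turn relies on the linear independence
statements in Lemmas~\ref{lem:kink} and~\ref{lem:independent}.

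\subsection{Description of deep ANNs and their feature spaces}

\begin{setting}\label{set:ann}
Let $d,q\in\N$, $L\ge2$, $\ell_0=d,\ell_1,\dots,\ell_L=q\in\N$, $a<b$, let $\mu$
be a Borel probability measure on $[a,b]^d$ with support $K$, let
$f\in C(K,\R^q)$, and let $\cN$, $\cL$, $G$ be given by \eqref{eq:net} and
\eqref{eq:backprop}. Write
\[
 \theta=(V,\zeta),\qquad V=W_L,\qquad\zeta=(\eta,\beta_L),\qquad
 \eta=(W_k,\beta_k)_{k=1}^{L-1},
\]
call $\eta$ the hidden parameter, and split $G=(G_V,G_\zeta)$ accordingly. Let
$y^\eta=y^\zeta=y_{L-1}$ be the feature vector and put
$Y(\theta)=\max_{x\in K}\norm{y^\eta(x)}$. For vector-valued functions
$g_1,\dots,g_m$ let $\spn(g_1,\dots,g_m)$ be the space of functions on $K$
spanned by all of their components. Call $\eta$, and also $\theta$,
\emph{adequate} if $\spn(1,f)\subseteq\spn(y^\eta)$. Finally, let
\begin{equation}
 \cS(\zeta)=\bigl\{V\colon\cN^{(V,\zeta)}=f\text{ on }K\bigr\},\qquad
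 Q(V,\zeta)=\inf\nolimits_{V^*\in\cS(\zeta)}\norm{V-V^*}\in[0,\infty].
\end{equation}
\end{setting}

The phrase ``almost every $\eta$'' refers to the Lebesgue measure. We use three
elementary facts. First, a continuous function on $K$ that vanishes $\mu$-almost
everywhere vanishes identically. Second, $m$ functions are linearly independent
if and only if their values at some $m$ points form an invertible matrix. Hence,
for functions whose values depend continuously on $\eta$, linear independence is
an open condition and the dimension of the span is lower semicontinuous. Third,
$\{(V,\zeta)\colon V\in\cS(\zeta)\}$ is closed, so that $Q$ is lower
semicontinuous and in particular Borel measurable.

\subsection{Linear independence properties of ReLU neurons}

\begin{lemma}\label{lem:kink}
Let $S$ be a set, let $E$ be a finite-dimensional vector space of real functions
on $S$, and let $h\colon S\to\R$. Then there are at most $\dim E+1$ numbers
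$s\in h(S)$ with $\sigma(h-s)\in E$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:kink}]
Let $s_1<\dots<s_{m+1}$ be such numbers and choose $x_1,\dots,x_m\in S$ with
$h(x_j)=s_{j+1}$. For $i,j\in\{1,\dots,m\}$ the number
$\sigma(h(x_j)-s_i)=\sigma(s_{j+1}-s_i)$ is positive if $i\le j$ and zero if
$i>j$. The functions $\sigma(h-s_i)$, $1\le i\le m$, are thus linearly
independent, and $m\le\dim E$.
\end{proof}

For the next two results we number all hidden neurons consecutively, layer after
layer, and write $u_i^\eta\colon K\to\R$ for the pre-activation of neuron $i$.
Thus $u_i^\eta$ is a component of one of $z_1,\dots,z_{L-1}$. A subset of $K$ is
called \emph{clopen} if it is open and closed in $K$. Being compact and open, a
clopen set is a finite union of members of a fixed countable base of $K$. There
are therefore only countably many clopen sets.

\begin{lemma}\label{lem:independent}
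Assume Setting~\ref{set:ann} and let $E\subseteq C(K,\R)$ be a finite-dimensional
vector space. Then almost every $\eta$ has the following property. For every
clopen $S\subseteq K$ and every neuron $i$ such that $u_i^\eta$ has a zero in $S$
it holds that
\begin{equation}\label{eq:independent}
 \sigma(u_i^\eta)|_S\notin
 \bigl(E+\spn(\sigma(u_1^\eta),\dots,\sigma(u_{i-1}^\eta))\bigr)\big|_S.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:independent}]
By countability we may fix $S$ and $i$. Consider the set of $\eta$ for which
$u_i^\eta$ has a zero in $S$ and \eqref{eq:independent} fails. It is a Borel set,
since the first condition is closed and the second says that two lower
semicontinuous dimensions coincide. Fix all entries of $\eta$ except for the bias
of neuron $i$, which we denote by $-s$. Then $u_i^\eta=h-s$, where neither $h$
nor the space on the right of \eqref{eq:independent} depends on $s$. Moreover,
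$u_i^\eta$ has a zero in $S$ if and only if $s\in h(S)$. By Lemma~\ref{lem:kink}
only finitely many $s$ are exceptional, and Fubini's theorem proves the claim.
\end{proof}

\subsection{Local constancy of the dimension of the feature space}

\begin{prop}\label{prop:rank}
Assume Setting~\ref{set:ann} and let $g$ be a continuous vector-valued function
on $K$. Then for almost every $\eta$
\begin{enumerate}[label=(\roman*)]
\item\label{it:rank} the function $\eta'\mapsto\dim\spn(g,y^{\eta'})$ is constant
in a neighborhood of $\eta$, and
\item\label{it:only} the inclusion $\spn(g)\subseteq\spn(1,y^\eta)$ can hold only
if $g$ is clusterwise affine.
\end{enumerate}
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $E$ be spanned by the affine functions and the components of $g$. For every
non-empty clopen $S$ fix a basis of $E|_S$. Let $\eta$ have the property in
Lemma~\ref{lem:independent}.

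\emph{Step 1: patterns.} A \emph{pattern} is a finite partition of $K$ into
non-empty clopen cells, together with a label $+$, $-$, or $0$ for each pair of a
cell and a neuron. There are countably many patterns. We claim that some pattern
\emph{fits} $\eta$, in the sense that the label of $(S,i)$ is $+$ only if
$u_i^\eta>0$ on $S$, is $-$ only if $u_i^\eta<0$ on $S$, and is $0$ only if
$u_i^\eta$ has a zero in $S$.

Start with the partition $\{K\}$. If some $u_i^\eta$ has no zero in a cell $S$
but takes both signs on it, replace $S$ by the clopen sets
$S\cap\{u_i^\eta>0\}$ and $S\cap\{u_i^\eta<0\}$. On each new cell strictly more
neurons have a constant strict sign than on $S$. The procedure therefore
terminates, and it yields a pattern $\pi$ that fits $\eta$.

\emph{Step 2: a moving basis.} For every $\eta'$ let $\Phi^{\eta'}$ be the finite
family that contains, for each cell $S$ of $\pi$, the chosen basis of $E|_S$ and
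the functions $\sigma(u_i^{\eta'})|_S$ for which $(S,i)$ has label $0$. All these
functions are extended by zero outside $S$. The family $\Phi^\eta$ is linearly
independent. Indeed, restrict a linear relation to a cell. If a neuron had a
non-zero coefficient, the last such neuron would violate \eqref{eq:independent}.
The remaining coefficients then vanish as well. Consequently $\Phi^{\eta'}$ is
linearly independent for all $\eta'$ near $\eta$.

\emph{Step 3: polynomial coordinates.} The cells are compact, so the strict signs
prescribed by the labels $\pm$ persist for $\eta'$ near $\eta$. For such $\eta'$
we express $\ind_S\sigma(u_i^{\eta'})$ in terms of $\Phi^{\eta'}$, by recursion
on $i$. For label $0$ it is a member of $\Phi^{\eta'}$. For label $-$ it is zero.
For label $+$ it equals $\ind_Su_i^{\eta'}$. This is a linear combination of
$\ind_S$ and of $\ind_S$ times the outputs of the preceding layer (the
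coordinates of $x$ in the case of the first layer), and the coefficients are
entries of $\eta'$. The recursion produces coordinates that are polynomials in
$\eta'$, and these polynomials depend only on $\pi$. The components of $g$ have
constant coordinates.

Hence there is a matrix $P_\pi(\eta')$ of polynomials, determined by $\pi$, whose
rows are the coordinates of the components of $(g,y^{\eta'})$ for all $\eta'$
near $\eta$. By Step~2,
\begin{equation}\label{eq:rank}
 \dim\spn(g,y^{\eta'})=\operatorname{rank}P_\pi(\eta')
 \qquad\text{for all $\eta'$ near $\eta$.}
\end{equation}
Let $Z_\pi$ be the set on which the rank of $P_\pi$ is smaller than its maximum
over the whole parameter space. This set is closed and lies in the zero set of a
non-zero polynomial. The union of the $Z_\pi$ over all patterns is therefore a
null set. If $\eta$ lies outside this union, \eqref{eq:rank} proves
item~\ref{it:rank}.

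\emph{Step 4: proof of item~\ref{it:only}.} The recursion in Step~3 also shows
that, on a cell $S$, every element of $\spn(1,y^\eta)$ is an affine function plus
a linear combination of the $\sigma(u_i^\eta)$ with label $0$. If the element is
a component of $g$, then this combination lies in $E|_S$, so it is trivial by
Step~2. Thus the inclusion in item~\ref{it:only} forces $g$ to be affine on every
cell.
\end{proof}

\subsection{Local error bounds for the true risk function}

The following notion collects what the analysis of SGD requires of an initial
point. Only condition \ref{R1} is delicate.

\begin{definition}\label{def:regular}
Assume Setting~\ref{set:ann} and let $B\ge1$. A point $\theta_0=(V_0,\zeta_0)$ is
\emph{$B$-regular} if $\norm{V_0}\le B$, if $Y(\theta_0)\ge1/B$, and if for all
$V$, all $x\in K$, and all $\zeta=(\eta,\beta_L)$ and $\zeta'$ in the open ball
of radius $1/B$ around $\zeta_0$ it holds that
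\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} $Q(V,\zeta)\le B\,\cL(V,\zeta)^{1/2}$,
\item\label{R2} $\norm{y^\zeta(x)}^2\le\min\{\frac32Y(\theta_0)^2,B^2\}$ and
$\norm{f(x)-\beta_L}\le B$,
\item\label{R3} $\norm{\cN^{(V,\zeta)}(x)-\cN^{(V,\zeta')}(x)}
\le B(1+\norm V)\norm{\zeta-\zeta'}$, and
\item\label{R4} $\norm{G_\zeta((V,\zeta),x)}
\le B(1+\norm V)\norm{\cN^{(V,\zeta)}(x)-f(x)}$.
\end{enumerate}
\end{definition}

The set of $B$-regular points increases with $B$. It is closed, because $Y$ is
continuous and the ball in the definition is open.

\begin{prop}\label{prop:regular}
Assume Setting~\ref{set:ann}. Then for almost every adequate $\eta_0$, every
$\theta_0\in\R^\fd$ with hidden parameter $\eta_0$ is $B$-regular for some
$B\ge1$.
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Apply Proposition~\ref{prop:rank} with $g=0$ and with $g=(1,f)$. We may thus
assume that $\dim\spn(y^\eta)$ and $\dim\spn(1,f,y^\eta)$ are constant near
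$\eta_0$. They agree at $\eta_0$, so every $\eta$ near $\eta_0$ is adequate. The
matrix
\[
 \Gamma(\eta)=\int_Ky^\eta(x)\,y^\eta(x)^\top\mu(\dd x)
\]
is positive semidefinite and continuous in $\eta$. Its kernel consists of the
vectors $v$ with $\langle v,y^\eta\rangle=0$ on $K$, so its rank is
$\dim\spn(y^\eta)$. As this rank is constant near $\eta_0$ and eigenvalues are
continuous, there are $\alpha>0$ and a neighborhood $U$ of $\eta_0$ such that
every $\eta\in U$ is adequate and all positive eigenvalues of $\Gamma(\eta)$ are
at least $\alpha$.

Let $\zeta=(\eta,\beta_L)$ with $\eta\in U$. By adequacy $\cS(\zeta)$ is
non-empty. It is a translate of the space of matrices whose rows lie in
$\ker\Gamma(\eta)$. If $V^*$ is the orthogonal projection of $V$ onto
$\cS(\zeta)$, then the rows of $V-V^*$ are orthogonal to $\ker\Gamma(\eta)$, and
\[
 \cL(V,\zeta)=\int_K\norm{(V-V^*)y^\eta}^2\,\dd\mu
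 \ge\alpha\norm{V-V^*}^2=\alpha\,Q(V,\zeta)^2.
\]
This gives \ref{R1} for large $B$. Next, $Y(\theta_0)>0$ since
$1\in\spn(y^{\eta_0})$, and $\eta\mapsto y^\eta(x)$ is Lipschitz on bounded sets,
uniformly in $x\in K$. This gives $Y(\theta_0)\ge1/B$, \ref{R2}, and \ref{R3} for
large $B$. Finally, \eqref{eq:backprop} shows that on bounded sets of hidden
parameters each $\norm{\delta_k}$, $k\le L-1$, is at most a constant times
$\norm V\norm{\delta_L}$. This gives \ref{R4}.
\end{proof}

\subsection{Lower bounds for other target functions}

\begin{prop}\label{prop:converse}
Assume Setting~\ref{set:ann} and assume that $f$ is not clusterwise affine. Then
almost every $\eta$ has a neighborhood $U$ such that
$\inf_{\eta'\in U}\inf_{V,\beta_L}\cL(V,(\eta',\beta_L))>0$.
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:converse}]
By Proposition~\ref{prop:rank}, applied with $g=f$ and with $g=1$, we may assume
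that some component $f_j$ of $f$ does not lie in $\spn(1,y^\eta)$ and that
$\dim\spn(1,y^{\eta'})$ is constant near $\eta$. Choose components of
$(1,y^\eta)$ that form a basis of $\spn(1,y^\eta)$. For $\eta'$ near $\eta$ the
same components of $(1,y^{\eta'})$ remain independent, and hence form a basis of
$\spn(1,y^{\eta'})$. The $L^2(\mu)$-distance from $f_j$ to this space is
therefore continuous near $\eta$. It is positive at $\eta$, and its square is a
lower bound for the risk.
\end{proof}

\begin{remark}
The case $L=2$ of Theorem~\ref{thm:intro} cannot include all clusterwise affine
targets. Let $K\subseteq\R^2$ be the union of $\{\norm x\le1\}$ and
$\{2\le\norm x\le3\}$, and let $f$ be $0$ on the disc and $1$ on the annulus. A
shallow realization is an affine function plus a linear combination of ReLU
neurons with distinct kink lines. Every line that meets $\{\norm x<3\}$ meets the
interior of the annulus. A realization that equals $1$ on the annulus is thus
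affine on $\{\norm x\le3\}$, and so it equals $1$ on the disc as well.
\end{remark}

\section{Properties of Gaussian initializations}\label{s:init}

In Proposition~\ref{prop:adequate} we show that a Gaussian initialization is
adequate with high probability when the target is as in Theorem~\ref{thm:intro}.
Proposition~\ref{prop:poly} then makes the regularity constant $B$ explicit for
shallow networks and input laws that are bounded from below. The latter result is
needed only for Corollary~\ref{cor:poly}.

\subsection{Upper estimates for random features}

We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} An $m\times n$ matrix with $n\le m$ and independent standard
normal entries has operator norm larger than $3\sqrt m$ with probability at most
$e^{-m/2}$ \cite[Theorem~II.13]{DS}.
\item\label{F2} If $Z$ and $Z'$ are continuous centered Gaussian processes on $K$
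with $\E\abs{Z_x-Z_{x'}}^2\le\E\abs{Z'_x-Z'_{x'}}^2$ for all $x,x'$, then
$\E\sup Z\le\E\sup Z'$ (the Sudakov--Fernique inequality
\cite[Section~7.2]{Ver}).
\item\label{F3} If $\nu$ is a standard Gaussian measure and $D=-D$ is a Borel
set, then for every vector $h$ we have
$\nu(D+h)=e^{-\norm h^2/2}\int_D\cosh\langle h,v\rangle\,\nu(\dd v)
\ge e^{-\norm h^2/2}\nu(D)$.
\item\label{F4} Of $m$ independent events of probability at least $p$, fewer than
$mp/2$ occur with probability at most $e^{-mp/8}$ (Chernoff's bound).
\item\label{F5} The functions $x\mapsto\sigma(\langle w,x\rangle+s)$, $w\in\R^d$,
$s\in\R$, span a dense subspace of $C(K,\R)$ \cite{LLPS}.
\end{enumerate}

\begin{lemma}\label{lem:size}
Assume Setting~\ref{set:ann} with $\ell_0\le\dots\le\ell_{L-1}$, let
$\Xi=(W_k,\beta_k)_{k=1}^L$ be a Gaussian initialization, and put
$C_0=5^L(1+\max\{\abs a,\abs b\})$. For $1\le k\le L-1$ let $O_k$ be the event
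that $\norm{W_j}_{\mathrm{op}}\le5(\ell_j/\ell_{j-1})^{1/2}$ and
$\norm{\beta_j}\le3\ell_j^{1/2}$ for all $j\le k$. Then
$\P(O_k)\ge1-2Le^{-\ell_1/2}$, and on $O_k$ the function
$\hat y_k=\ell_k^{-1/2}y_k$ is $C_0$-Lipschitz and has norm at most $C_0$ on $K$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:size}]
The probability bound follows from \ref{F1} and $3\sqrt2<5$. On $O_k$ we have
$\norm{\hat y_j}+1\le5(\norm{\hat y_{j-1}}+1)$ and
$\operatorname{Lip}(\hat y_j)\le5\operatorname{Lip}(\hat y_{j-1})$ for $j\le k$.
The function $\hat y_0(x)=d^{-1/2}x$ is $1$-Lipschitz and has norm at most
$\max\{\abs a,\abs b\}$ on $K$. Induction finishes the proof.
\end{proof}

\subsection{Exact representations by random features}

\begin{prop}\label{prop:adequate}
Let $d,q,L,a,b,\mu,f$ be as in Theorem~\ref{thm:intro}. Then there exists $C\ge1$
such that for all widths with $\ell_k\ge C\ell_{k-1}$, $1\le k\le L-1$, a
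Gaussian initialization $\Xi$ satisfies
\begin{equation}
 \P\bigl(\Xi\text{ is adequate and }2Y(\Xi)^2\le C\ell_{L-1}\bigr)
 \ge1-\tfrac12e^{-\ell_1/C}.
\end{equation}
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:adequate}]
Let $K_1,\dots,K_J$ be a partition of $K$ into compact sets on which $f$ is
affine, with $J=1$ if $L=2$. The functions $\chi_j=2\ind_{K_j}-1$ are continuous
on $K$. We say that layer $k$ is \emph{$\kappa$-separating} if for every $j$
there are $v\in\R^{\ell_k}$ and $v_0\in\R$ with
\begin{equation}\label{eq:separate}
 \ell_k\norm v^2+v_0^2\le\kappa^2\qquad\text{and}\qquad
 \chi_j\bigl(\langle v,y_k\rangle+v_0\bigr)\ge1\text{ on }K.
\end{equation}
The constants $p_k,\kappa_k,C_1,C_2$ below depend neither on the widths nor on
$C$. We work on the almost sure event that, for each $k\le L-1$, any
$\ell_{k-1}+1$ rows of $(W_k,\beta_k)$ are linearly independent.

\emph{Step 1: the first layer.} Write $\bar x=(x,1)$. By \ref{F5} there are
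$w_1,\dots,w_N\in\R^{d+1}$ and numbers $\alpha_{j,m}$ such that
$\chi_j(x)\sum_{m=1}^N\alpha_{j,m}\sigma(\langle w_m,\bar x\rangle)\ge2$ for all
$j$ and all $x\in K$. Choose open balls $U_m$ around $w_m$ so small that these
expressions remain at least $1$ when each $w_m$ is replaced by any point of
$U_m$. Let $U_0$ be an open ball of vectors $w$ with $\langle w,\bar x\rangle>0$
on $K$. A row of $(W_1,\beta_1)$ lies in any given one of these balls with
probability at least some $p_0>0$. By \ref{F4}, outside an event of probability
at most $(N+1)e^{-p_0\ell_1/8}$, each $U_m$ contains a number
$n_m\ge p_0\ell_1/2$ of the rows.

In that case let $v=\sum_{m=1}^N\alpha_{j,m}n_m^{-1}e_m$, where
$e_m\in\{0,1\}^{\ell_1}$ marks the rows in $U_m$. Averaging over all choices of
one row from each ball gives $\chi_j\langle v,y_1\rangle\ge1$ on $K$. Moreover,
$\norm v\le(2/(p_0\ell_1))^{1/2}\sum_m\abs{\alpha_{j,m}}$. Hence layer $1$ is
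$\kappa_1$-separating for a constant $\kappa_1$. If $C\ge4/p_0$, then $U_0$
contains at least $d+1$ rows, and so $\spn(y_1)$ contains all affine functions.

\emph{Step 2: neurons that detect one cluster.} Let $1\le k\le L-2$. Condition on
the first $k$ layers, and assume that $O_k$ occurs and that layer $k$ is
$\kappa_k$-separating. The pre-activations in layer $k+1$ are then independent
copies of
\[
 Z_{\xi,\xi_0}(x)=\sqrt2\,\langle\xi,\hat y_k(x)\rangle+\xi_0,
\]
where $(\xi,\xi_0)$ is standard normal in $\R^{\ell_k+1}$. Fix $x_0\in K$. By
Lemma~\ref{lem:size} we may apply \ref{F2} to compare each of the two processes
$\pm(Z_{\xi,\xi_0}(x)-Z_{\xi,\xi_0}(x_0))$ with
$\sqrt2\,C_0\langle\xi',x-x_0\rangle$, where $\xi'$ is standard normal in $\R^d$.
This yields
\[
 \E\sup\nolimits_K\abs{Z_{\xi,\xi_0}}
 \le(2C_0^2+1)^{1/2}+2\sqrt2\,C_0\,d\,(b-a)=:C_1.
\]
By Markov's inequality the symmetric set
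$D=\{(\xi,\xi_0)\colon\sup_K\abs{Z_{\xi,\xi_0}}\le2C_1\}$ has probability at
least $1/2$. Fix $j$, take $(v,v_0)$ from \eqref{eq:separate}, and put
$h=(2C_1+1)((\ell_k/2)^{1/2}v,v_0)$. Then $\norm h\le(2C_1+1)\kappa_k$, and
$\chi_jZ_{\xi,\xi_0}\ge1$ on $K$ whenever $(\xi,\xi_0)\in D+h$.

Call a neuron a \emph{$j$-detector} if $\chi_j$ times its pre-activation is at
least $1$ on $K$. By \ref{F3}, each neuron of layer $k+1$ is a $j$-detector with
conditional probability at least
$p_k=\frac12\exp(-(2C_1+1)^2\kappa_k^2/2)$. By \ref{F4}, outside an event of
conditional probability at most $Je^{-p_k\ell_{k+1}/8}$, this layer contains at
least $p_k\ell_{k+1}/2$ $j$-detectors for every $j$.

\emph{Step 3: consequences for layer $k+1$.} Suppose that the last statement
holds. The mean $\bar y$ of the outputs of the $j$-detectors is at least $1$ on
$K_j$ and vanishes on $K\setminus K_j$. The function $2\bar y-1$ thus shows that
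layer $k+1$ is $\kappa_{k+1}$-separating with $\kappa_{k+1}^2=8/p_k+1$. If
$C\ge4/p_k$, there are at least $\ell_k+1$ $j$-detectors. On $K$ their outputs
have the form $\ind_{K_j}(\langle w,y_k\rangle+s)$, and the vectors $(w,s)$ span
$\R^{\ell_k+1}$. Therefore
\begin{equation}\label{eq:span}
 \ind_{K_j}\spn(1,y_k)\subseteq\spn(y_{k+1})\qquad(1\le j\le J).
\end{equation}

\emph{Step 4: conclusion.} Let $C\ge\max_{0\le k\le L-2}4/p_k$. By
Lemma~\ref{lem:size} and induction over the layers, the event $O_{L-1}$ and the
conclusions of Steps~1--3 for all $k$ hold outside an event of probability at
most $C_2e^{-\ell_1/C_2}$. If $L=2$, Step~1 shows that $\Xi$ is then adequate. If
$L\ge3$, Step~1 and \eqref{eq:span} show that $\spn(y_{L-1})$ contains every
function that is affine on each $K_j$, so $\Xi$ is again adequate. In addition,
$Y(\Xi)^2\le C_0^2\ell_{L-1}$. Since $\ell_1\ge C$, it remains to enlarge $C$ so
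that $C\ge2C_0^2$, $C\ge2C_2$, and $C_2e^{-C/(2C_2)}\le1/2$.
\end{proof}

\subsection{Explicit error bounds for shallow ANNs}

\begin{prop}\label{prop:poly}
Assume Setting~\ref{set:ann} with $L=2$ and $\ell_1=H$, let $f$ be affine, and
assume that $\mu$ dominates a positive multiple of the Lebesgue measure on
$[a,b]^d$. Then there exists $C\ge1$, independent of $H$, such that for $H\ge C$
a Gaussian initialization $\Xi$ is $H^{2d+9}$-regular with probability at least
$1-C/H$.
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Here $K=[a,b]^d$. We let $C$ denote varying constants independent of $H$, and we
take $H$ large. Let $u_1,\dots,u_H$ be the affine pre-activations of $\Xi$ and
put $K'=[a+H^{-4},b-H^{-4}]^d$. Let $x_i$ be the zero of $u_i$ in $K'$ of least
norm, or the center of $K$ if there is no such zero.

We identify affine functions with their coefficient vectors. Fix a basis
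$g_0,\dots,g_d$ of the affine functions with $g_m\ge2$ on $K$. Fix
$\varepsilon>0$ so small that perturbing each $g_m$ by at most $2\varepsilon$
always gives a basis of functions that are at least $1$ on $K$. By compactness
the inverses of the coefficient matrices of these bases are uniformly bounded.
Consider the events
\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} $\norm\Xi\le H$,
\item\label{E2} $\abs{\min_Ku_i}\ge H^{-2}$ and $\abs{\max_Ku_i}\ge H^{-2}$ for
all $i$,
\item\label{E3} $\abs{u_j(x_i)}\ge H^{-3}$ for all $i\ne j$,
\item\label{E4} each $g_m$ is within distance $\varepsilon$ of some $u_i$.
\end{enumerate}
Each of them fails with probability at most $C/H$. For \ref{E1} this follows from
$\E\norm\Xi^2=3H+3q$. For \ref{E2} and \ref{E3} we use a union bound and the fact
that a standard normal bias plus an independent random variable lies in $[-s,s]$
with probability at most $s$. For \ref{E4} the probability of failure is
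exponentially small in $H$.

Assume that \ref{E1}--\ref{E4} hold and put $B=H^{2d+9}$. Let $\zeta$ be within
distance $1/B$ of the $\zeta$-part of $\Xi$, with pre-activations
$\tilde u_1,\dots,\tilde u_H$. Then $\abs{\tilde u_i-u_i}\le CH^{-11}$ and
$\norm{y^\zeta}\le Y(\Xi)+C/B\le CH$ on $K$, while $Y(\Xi)\ge1$ by \ref{E4}.
Together with \ref{E1}, \eqref{eq:net}, and \eqref{eq:backprop}, this gives all
conditions of Definition~\ref{def:regular} other than \ref{R1}.

To prove \ref{R1}, let $V$ have columns $v_1,\dots,v_H$ and put
$I=\{i\colon\min_Ku_i<0<\max_Ku_i\}$. For $i\notin I$ the function
$\sigma(\tilde u_i)$ is affine on $K$ by \ref{E2}. Let $i\in I$. Every point of
$K$ is within distance $\sqrt d\,H^{-4}$ of $K'$, so \ref{E1} and \ref{E2} show
that $u_i$ changes sign on $K'$. Hence $u_i(x_i)=0$. By \ref{E2} we also have
$\norm{\nabla\tilde u_i}\ge H^{-2}/C$, so $\tilde u_i$ has a zero within distance
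$CH^{-9}$ of $x_i$. Let $D_i$ be the ball of radius $H^{-4}/4$ around this zero.
All of its points are within distance $H^{-4}/2$ of $x_i$. Thus
$D_i\subseteq K$, and for $j\ne i$ we have
\[
 \abs{\tilde u_j-u_j(x_i)}\le\tfrac12H^{-3}+CH^{-11}<H^{-3}\qquad\text{on }D_i.
\]
By \ref{E3}, the residual $\cN^{(V,\zeta)}-f$ therefore equals
$v_i\sigma(\tilde u_i)$ plus an affine map on $D_i$. By translation, rotation,
and scaling, the squared distance in $L^2(D_i,\dd x)$ from $\sigma(\tilde u_i)$
to the affine functions equals
$c_d\norm{\nabla\tilde u_i}^2(H^{-4}/4)^{d+2}$, where $c_d>0$ depends only on
$d$. The lower bound on $\mu$ now yields
\[
 \norm{v_i}\le CH^{2d+6}\cL(V,\zeta)^{1/2}\qquad(i\in I).
\]
Replace the columns $v_i$, $i\in I$, by zero. This moves $V$ by at most
$CH^{2d+7}\cL(V,\zeta)^{1/2}$. The new residual is affine. Its $L^2(\mu)$-norm,
and hence each of its coefficients, is at most $CH^{2d+8}\cL(V,\zeta)^{1/2}$. It
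can be removed by a change of the same order in the $d+1$ columns provided by
\ref{E4}. Thus $Q(V,\zeta)\le CH^{2d+8}\cL(V,\zeta)^{1/2}$, which proves \ref{R1}
for large $H$.
\end{proof}

\section{Convergence of SGD processes}\label{s:sgd}

In this section we prove Theorem~\ref{thm:intro}. Lemma~\ref{lem:rescale} shows
that the rescaling $\cR_\lambda$ makes the output weights fast compared with all
other parameters. Lemma~\ref{lem:step} uses this to show that $Q^2$ is a Lyapunov
function in a region around a regular point. Proposition~\ref{prop:local} shows
that SGD is unlikely to leave that region. Theorem~\ref{thm:general} combines
this with the results of Section~\ref{s:bounds}.

\subsection{Description of the SGD process in rescaled coordinates}

\begin{setting}\label{set:sgd}
Assume Setting~\ref{set:ann}, let $\lambda\ge1$, let
$(M_n)_{n\in\N_0}\subseteq\N$, and let $(\gamma_n)_{n\in\N_0}\subseteq[0,\infty)$
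satisfy $\sum_{n=0}^\infty\gamma_n=\infty$. Let $\Xi$ be a random vector in
$\R^\fd$, let $X^{n,m}$, $n\in\N_0$, $m\in\N$, be i.i.d.\ $K$-valued random
variables with law $\mu$ which are independent of $\Xi$, and let
$(\Theta_n)_{n\in\N_0}$ satisfy \eqref{eq:sgd} with $\Theta_0=\cR_\lambda\Xi$.
Put $\tau_n=\lambda^2\gamma_n$, $t_n=\sum_{k=0}^{n-1}\tau_k$, and
\[
 \vartheta_n=(V_n,\zeta_n)=\cR_\lambda^{-1}\Theta_n,\qquad
 \Psi_n(\theta)=\theta-\gamma_n\cR_\lambda^{-1}\fG^n(\cR_\lambda\theta),
\]
so that $\vartheta_0=\Xi$ and $\vartheta_{n+1}=\Psi_n(\vartheta_n)$.
\end{setting}

\begin{lemma}\label{lem:rescale}
Assume Setting~\ref{set:sgd}, let $n\in\N_0$, $\theta=(V,\zeta)\in\R^\fd$, and
put $(V',\zeta')=\Psi_n(\theta)$. Then $\cN^{\cR_\lambda\theta}=\cN^\theta$,
$Y(\cR_\lambda\theta)=\lambda Y(\theta)$, and
\begin{equation}
 V'=V-\tau_n\fG^n_V(\theta),\qquad
 \norm{\zeta'-\zeta}\le\lambda^{-2}\tau_n\norm{\fG^n_\zeta(\theta)}.
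\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:rescale}]
Passing from $\theta$ to $\cR_\lambda\theta$ multiplies $z_{L-1}$ and $y_{L-1}$
by $\lambda$ and divides $\delta_{L-1}$ by $\lambda$. It changes neither the
realization nor any other $z_k$, $y_k$, $\delta_k$. Hence
$G(\cR_\lambda\theta,x)=\cR_\lambda^{-1}G(\theta,x)$ and
$\Psi_n(\theta)=\theta-\gamma_n\cR_\lambda^{-2}\fG^n(\theta)$. The diagonal map
$\cR_\lambda^{-2}$ has the entry $\lambda^2$ on the coordinates of $V$ and
entries in $\{1,\lambda^{-2}\}$ on those of $\zeta$.
\end{proof}

\subsection{Lyapunov type estimates for one SGD step}

\begin{lemma}\label{lem:step}
Assume Setting~\ref{set:sgd}, let $B\ge1$, $n\in\N_0$, let
$\bar\theta=(\bar V,\bar\zeta)\in\R^\fd$ be $B$-regular, and assume
$\lambda\ge8B^5$ and $2\tau_nY(\bar\theta)^2\le1$. Put $\rho=\lambda/(4B^3)$ and
\[
 \cU(\bar\theta)=\bigl\{(V,\zeta)\colon\norm V\le\rho,\
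 \norm{\zeta-\bar\zeta}<1/B\bigr\}.
\]
Let $\theta=(V,\zeta)\in\cU(\bar\theta)$ and $\theta'=(V',\zeta')=\Psi_n(\theta)$.
Then
\begin{enumerate}[label=(\roman*)]
\item\label{it:size} it holds that $\tau_n\le B^2/2$, $Q(\theta)\le\norm V+B^2$,
and $\cL(\theta)\le B^2Q(\theta)^2$,
\item\label{it:move} it holds that $\norm{V'-V}\le2B^2\tau_nQ(\theta)$ and
$\norm{\zeta'-\zeta}\le(2B\lambda)^{-1}\tau_nQ(\theta)$, and
\item\label{it:contract} it holds that
$\E\bigl[Q(\theta')^2\,;\,\theta'\in\cU(\bar\theta)\bigr]
\le\bigl(1-\frac{\tau_n}{4B^2}\bigr)^2Q(\theta)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $\tau=\tau_n$ and $Q=Q(\theta)$, and note that $\rho\ge2B^2$. The bound on
$\tau$ follows from $Y(\bar\theta)\ge1/B$. By \ref{R1} and \ref{R2} we have
$Q(0,\zeta)\le B^2$, so $Q\le\norm V+B^2$. Let $V^*$ be the orthogonal projection
of $V$ onto the non-empty affine space $\cS(\zeta)$. Projections are
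$1$-Lipschitz, and hence $\norm{V^*}\le\norm V+Q(0,\zeta)$. It follows that
\begin{equation}\label{eq:Vstar}
 1+\norm V\le2\rho\qquad\text{and}\qquad1+\norm{V^*}\le2\rho.
\end{equation}
On $K$ the residual $r=\cN^\theta-f$ equals $(V-V^*)y^\zeta$, so $\norm r\le BQ$
by \ref{R2}. This proves item~\ref{it:size}. Next,
$G_V(\theta,x)=2r(x)y^\zeta(x)^\top$ has norm at most $2B^2Q$. By \ref{R4} and
\eqref{eq:Vstar} we have
$\norm{G_\zeta(\theta,x)}\le2B^2\rho Q=\lambda Q/(2B)$.
Lemma~\ref{lem:rescale} now gives item~\ref{it:move}.

Let $\fL=M_n^{-1}\sum_{m=1}^{M_n}\norm{r(X^{n,m})}^2$, so that
$\E\fL=\cL(\theta)$. We have $\langle V-V^*,\fG^n_V(\theta)\rangle=2\fL$, and
Jensen's inequality and \ref{R2} give
$\norm{\fG^n_V(\theta)}^2\le6Y(\bar\theta)^2\fL$. Therefore
\[
 \norm{V'-V^*}^2\le Q^2-4\tau\fL+6\tau^2Y(\bar\theta)^2\fL\le Q^2-\tau\fL.
\]
Taking expectations and using \ref{R1}, we obtain
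\begin{equation}\label{eq:fast}
 \bigl(\E\norm{V'-V^*}^2\bigr)^{1/2}
 \le\Bigl(1-\frac\tau{B^2}\Bigr)^{1/2}Q\le\Bigl(1-\frac\tau{2B^2}\Bigr)Q.
\end{equation}
It remains to account for the movement of $\cS(\zeta)$. Suppose that
$\theta'\in\cU(\bar\theta)$. We apply \ref{R1} at $(V^*,\zeta')$, then \ref{R3}
together with $\cN^{(V^*,\zeta)}=f$, and finally \eqref{eq:Vstar} and
item~\ref{it:move}. This gives
\[
 Q(V^*,\zeta')\le B\,\cL(V^*,\zeta')^{1/2}
 \le2B^2\rho\norm{\zeta'-\zeta}\le\frac{\tau Q}{4B^2}.
\]
Thus $Q(\theta')\le\norm{V'-V^*}+\tau Q/(4B^2)$ whenever
$\theta'\in\cU(\bar\theta)$. Minkowski's inequality and \eqref{eq:fast} prove
item~\ref{it:contract}.
\end{proof}

\subsection{Convergence analysis for SGD processes}\label{ss:convergence}

\begin{prop}\label{prop:local}
Assume Setting~\ref{set:sgd}, let $B\ge1$ satisfy $\lambda\ge8B^5$, and let $A_0$
be the event that $\Xi$ is $B$-regular and $2\gamma_nY(\Theta_0)^2\le1$ for all
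$n\in\N_0$. Then there exists an event $A\subseteq A_0$ with
$\P(A)\ge\P(A_0)-128B^9/\lambda$ for which items \ref{it:1}--\ref{it:3} of
Theorem~\ref{thm:intro} hold with every $\fc\ge4B^6$.
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $\mathbb F_n$ be the sigma-algebra generated by $\Xi$ and the $X^{k,m}$ with
$k<n$, and let $\rho$ and $\cU$ be as in Lemma~\ref{lem:step}. Define a stopping
time by $T=\inf\{n\colon\vartheta_n\notin\cU(\Xi)\}$ on $A_0$ and $T=0$ outside
$A_0$. Put $Q_n=Q(\vartheta_n)$ on $\{T>n\}$ and $Q_n=0$ otherwise. On $A_0$ we
have $\norm{V_0}\le B\le\rho/2$ and $2\tau_nY(\Xi)^2\le1$. In particular,
$Q_0\le2B^2$ by Lemma~\ref{lem:step}\ref{it:size}.

The $n$-th mini-batch is independent of $\mathbb F_n$. Hence
Lemma~\ref{lem:step}\ref{it:contract}, applied with $\bar\theta=\Xi$ and
$\theta=\vartheta_n$ on $\{T>n\}$, yields
\begin{equation}\label{eq:super}
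 \E[Q_{n+1}^2\mid\mathbb F_n]\le\Bigl(1-\frac{\tau_n}{4B^2}\Bigr)^2Q_n^2.
\end{equation}
We may assume that $A_0\ne\emptyset$, so that $\tau_n\le B^2/2$ for all $n$. Then
\eqref{eq:super} has two consequences. First, $e^{t_n/(2B^2)}Q_n^2$ is a
non-negative supermartingale. It is therefore bounded almost surely, and its
expectation is at most $4B^4$. Second, the numbers $s_n=(\E Q_n^2)^{1/2}$ satisfy
$\tau_ns_n\le4B^2(s_n-s_{n+1})$. The random variable
$Z=\sum_{n=0}^\infty\tau_nQ_n$ thus satisfies $\E Z\le4B^2s_0\le8B^4$. Let
\[
 A=A_0\cap\Bigl\{Z\le\frac\lambda{16B^5}\Bigr\}\cap
 \Bigl\{\sup\nolimits_ne^{t_n/(2B^2)}Q_n^2<\infty\Bigr\}.
\]
Markov's inequality gives $\P(A)\ge\P(A_0)-128B^9/\lambda$. On $A$,
Lemma~\ref{lem:step}\ref{it:move} shows that
\begin{equation}\label{eq:length}
 \sum_{n<T}\norm{V_{n+1}-V_n}\le2B^2Z\le\frac\rho2,\qquad
 \sum_{n<T}\norm{\zeta_{n+1}-\zeta_n}\le\frac Z{2B\lambda}<\frac1B.
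\end{equation}
If $T$ were finite, these bounds would give $\vartheta_T\in\cU(\Xi)$, contrary to
the definition of $T$. So $T=\infty$ on $A$. Lemmas~\ref{lem:rescale}
and~\ref{lem:step}\ref{it:size} now give
$\cL(\Theta_n)=\cL(\vartheta_n)\le B^2Q_n^2$ on $A$, which proves items
\ref{it:2} and~\ref{it:3}. By \eqref{eq:length} the sequence $\vartheta_n$, and
with it $\Theta_n$, converges on $A$. Since $\cL$ is continuous and
$t_n\to\infty$, the limit has risk zero. Its realization is continuous and
therefore equals $f$ on $K$. This proves item~\ref{it:1}.
\end{proof}

\begin{theorem}\label{thm:general}
Assume Setting~\ref{set:sgd}, assume that the hidden parameter of $\Xi$ has a
Lebesgue density, and let $\varepsilon\in(0,1)$. Then there exists $\fc\ge1$,
depending only on $\varepsilon$, the law of $\Xi$, and the objects in
Setting~\ref{set:ann}, such that the following holds if $\lambda\ge\fc$. There is
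an event $A$ with
\begin{equation}\label{eq:general}
 \P(A)\ge\P\bigl(\Xi\text{ is adequate and }2\gamma_nY(\Theta_0)^2\le1
 \text{ for all }n\in\N_0\bigr)-\varepsilon
\end{equation}
for which items \ref{it:1}--\ref{it:3} of Theorem~\ref{thm:intro} hold.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Proposition~\ref{prop:regular}, the events $\{\Xi\text{ is $B$-regular}\}$,
$B\in\N$, cover the event $\{\Xi\text{ is adequate}\}$ up to a null set. They
increase with $B$. We can thus choose $B$ such that $\Xi$ is adequate but not
$B$-regular with probability at most $\varepsilon/2$. Put
$\fc=256B^9/\varepsilon$ and apply Proposition~\ref{prop:local}.
\end{proof}

\begin{remark}
Let $L=2$ and $\mathbf A=\max\{\abs a,\abs b,d\}$. Then
$Y(\Theta_0)^2\le2\mathbf A^3\norm{\Theta_0}^2$. The assumption on the learning
rates in \cite[Theorem~1.1]{JR} implies
$18\mathbf A^5\gamma_n(1+\norm{\Theta_0})^2\le1$, and hence it implies the
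condition on the learning rates in \eqref{eq:general}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Take $C$ from Proposition~\ref{prop:adequate}. On the event in that proposition,
$\Xi$ is adequate and
$2\gamma_nY(\Theta_0)^2=2\gamma_n\lambda^2Y(\Xi)^2
\le C\lambda^2\ell_{L-1}\gamma_n\le1$ for all $n$. The claim follows from
Theorem~\ref{thm:general} with $\varepsilon=\frac12e^{-\ell_1/C}$.
\end{proof}

\begin{cor}\label{cor:poly}
Assume Setting~\ref{set:sgd} with a Gaussian initialization $\Xi$, and let $L$,
$H$, $f$, $\mu$ be as in Proposition~\ref{prop:poly}. Then there exists $C\ge1$,
depending only on $d,q,a,b,\mu,f$, with the following property. If $H\ge C$,
$\lambda\ge H^{100d}$, and $\sup_n\gamma_n\le(C\lambda^2H)^{-1}$, then items
\ref{it:1}--\ref{it:3} of Theorem~\ref{thm:intro} hold with $\fc=H^{100d}$ for an
event $A$ with $\P(A)\ge1-C/H$.
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:poly}]
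Put $B=H^{2d+9}$, so that $B^9\le H^{99d}$. For large $H$ we have
$H^{100d}\ge8B^6$ and $128B^9/\lambda\le128/H$. Lemma~\ref{lem:size} and
Proposition~\ref{prop:poly} show that, for large $C$, the event $A_0$ in
Proposition~\ref{prop:local} has probability at least $1-(C-128)/H$. That
proposition now proves the claim.
\end{proof}

\subsection{A lower bound for the probability of non-convergence}

The last statement is an instance of the well-known phenomenon of inactive ReLU
layers; cf., e.g., \cite{Lu}. It shows that the almost sure conclusion of
\cite{JR,HJPRS} is specific to constant targets.

\begin{prop}\label{prop:dead}
Assume Setting~\ref{set:sgd} with a Gaussian initialization $\Xi$, and assume
that $f$ is not constant. Then there exists $C'>0$, depending only on $d,a,b$,
such that $\P(\inf_n\cL(\Theta_n)>0)\ge e^{-C'\ell_1}$.
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:dead}]
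Let $e^{-C'}$ be the probability that a given pre-activation in the first layer
of $\Xi$ is negative on $[a,b]^d$. With probability $e^{-C'\ell_1}$ all of them
are, and then the same is true for $\Theta_0$. In that case $\delta_1=0$ in
\eqref{eq:backprop} for every input, so by induction the first layer never moves.
Every $\cN^{\Theta_n}$ is then constant on $K$, and
$\cL(\Theta_n)\ge\min_{\xi\in\R^q}\int_K\norm{f-\xi}^2\,\dd\mu>0$.
\end{proof}

\end{document}
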